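\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\zz}{\langle z\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A note on the best normal approximation for estimators
of sample boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Girard and Jacob~\cite{GJ} proved the asymptotic normality of a kernel
average of extreme values, as an estimate of the $\alpha$-Lipschitzian
frontier of a uniform sample. We determine how close to the normal law the
error of any estimate can be, at a given speed $v_n$ and for a frontier
depending on $d$ variables. For $\alpha\leq1$, the minimax Kolmogorov distance
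is equivalent to an explicit constant times $v_n(v_n/n)^{\alpha/d}$. It is
attained by a closed-form estimate which requires no knowledge of the
smoothness. The same order is exact for every $\alpha>0$, in total variation
as well. We also find the exact order of the distance for the estimate
of~\cite{GJ}, and show that it is larger.
\end{abstract}

\section{Introduction and main results}

The problem considered here goes back to Geffroy~\cite{G64}. One observes $n$
independent points $(X_i,Y_i)$ with the uniform law on
\[
D=\{(u,y):\ u\in[0,1]^d,\ 0\leq y\leq f(u)\},
\]
and wishes to estimate $f(x)$ at a fixed $x\in\,]0,1[^d$. Given $\alpha,L>0$
and $0<a<b$, let $p$ be the largest integer smaller than $\alpha$. We denote by
$\FF$ the class of functions $f:[0,1]^d\to[a,b]$ whose partial derivatives of
order $p$ are H\"older continuous, with exponent $\alpha-p$ and constant $L$
for the Euclidean norm. We put $c=1/\int f$ and $\beta=\alpha/d$, and $\omega$
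is the volume of the unit ball of $\RR^d$.

For $d=1$ and $\alpha\leq1$, cut $[0,1]$ into $k_n$ equal intervals with
centers $x_r$, and let $U_{n,r}$ be the largest ordinate observed above the
$r$th one (zero if there is none). Girard and Jacob~\cite{ESAIM,GJ} use a
compactly supported density $K$ and a bandwidth $h_n\to0$ to form
\begin{equation}
\label{old}
\hat f_n(x)=\frac1{k_nh_n}\sum_{r=1}^{k_n}K\Big(\frac{x-x_r}{h_n}\Big)
\Big(U_{n,r}+\frac1{n-k_n}\sum_{s=1}^{k_n}U_{n,s}\Big).
\end{equation}
With $v_n=n(h_n/k_n)^{1/2}$ and $\sigma=\|K\|_2/c$, Theorem~1 of~\cite{GJ}
states that $v_n(\hat f_n(x)-f(x))\Rightarrow{\mathcal N}(0,\sigma^2)$,
provided $K$ is piecewise $C^2$ with a bounded derivative and
\begin{equation}
\label{oldcond}
k_nh_n\to\infty,\qquad k_n=o(n/\ln n),\qquad v_nh_n^\alpha\to0,\qquad
v_n=o(k_n^2h_n^2).
\end{equation}
These conditions force $v_n=o(n^{4\alpha/(4+5\alpha)})$. Better speeds and
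higher dimensions are treated, for other estimates,
in~\cite{GM,Men,Power}, and \cite{Men} also contains moderate deviations. For
integrals of $f$ in the Poisson model, a central limit theorem is given
in~\cite{RS} and a rate of normal approximation in~\cite{LM}. On the negative
side, Pfanzagl~\cite{Pf} exhibits obstructions to uniform normal limits at
optimal nonparametric rates, and \cite{DSH} shows that a rate optimal boundary
estimate cannot have a negligible bias.

A confidence interval drawn from such a limit theorem has a length of order
$1/v_n$, and its level is only as accurate as the normal approximation. We ask
for the best accuracy available at a given speed. To our knowledge, this
question is not answered in the works above. Let $\varphi$ and $\Phi$ be the
standard normal density and distribution function. For an estimate $T$, that is
any measurable function of the sample, put
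\[
e_n(T,f,z)=\big|\PP_f\big(v_n(T-f(x))\leq z\big)-\Phi(z)\big|,
\qquad \delta_n=v_n\Big(\frac{v_n}{n}\Big)^{\beta}.
\]
Thus $\delta_n\to0$ means that $v_n$ is slower than the minimax speed
$n^{\alpha/(\alpha+d)}$, see~\cite{KT}.

Our estimate replaces the kernel sum in~(\ref{old}) by a maximum. The function
$q=\varphi/\Phi$ is a decreasing bijection from $\RR$ onto $]0,\infty[$, and
its inverse $\psi$ plays the role of the kernel. Let $j=\lceil n/v_n\rceil$,
let $Y_{(j)}$ be the $j$th smallest ordinate, and estimate $nc$ by
$\hat\lambda=j/Y_{(j)}$. We define
\begin{equation}
\label{new}
\tilde f_n(x)=\max_{i:\,Y_i>Y_{(j)}}\left\{Y_i+\frac1{v_n}\,
\psi\Big(\frac{\omega\hat\lambda\,|X_i-x|^d}{v_n}\Big)\right\}.
\end{equation}
It depends on none of $\alpha,L,a,b$. Its form recalls the maximum likelihood
estimate $\max_i\{Y_i-L|X_i-x|^\alpha\}$ of~\cite{RS}. The choice of $\psi$
represents the normal law as the maximum of a Poisson process, as is possible
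for any max-infinitely divisible law~\cite{BR}. The main result says that this
choice is the best one, constant included, among all estimates.

\begin{Theo}
\label{th1}
Suppose that $0<\alpha\leq1$, $v_n/\sqrt{\ln n}\to\infty$ and $\delta_n\to0$.
Let
\[
\kappa(z)=\frac{L}{1+\beta}\Big(\frac b\omega\Big)^{\beta}\,
\frac{\varphi(z)^{1+\beta}}{\Phi(z)^\beta}.
\]
Then, for every nonempty open interval $J\subseteq\RR$, bounded or not,
\[
\sup_{f\in\FF}\,\sup_{z\in J}e_n(\tilde f_n(x),f,z)\ \sim\
\inf_T\,\sup_{f\in\FF}\,\sup_{z\in J}e_n(T,f,z)\ \sim\
\delta_n\sup_{z\in J}\kappa(z).
\]
\end{Theo}

Every speed allowed by~(\ref{oldcond}) is covered. For $\alpha=d=1$ and
$J=\RR$, the equivalent is $\frac14\max(\varphi^2/\Phi)\,Lb\,v_n^2/n$, that is
about $0.101\,Lb\,v_n^2/n$. The order $\delta_n$ persists for every smoothness,
without restriction on the speed, and for the total variation distance $d_{TV}$.

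\begin{Theo}
\label{th2}
Let $\alpha>0$. There is $C=C(\alpha,d,L,a,b,x)$ such that, for all $n\geq1$
and $v_n\geq1$,
\begin{align*}
C^{-1}\min(1,\delta_n)&\leq\inf_T\,\sup_{f\in\FF}\,\sup_{z\in\RR}e_n(T,f,z)\\
&\leq\inf_T\,\sup_{f\in\FF}d_{TV}\big(v_n(T-f(x)),{\mathcal N}(0,1)\big)
\leq C\min(1,\delta_n).
\end{align*}
The lower bound remains valid if the error is normalized by any factor
$v_{n,f}\geq v_n$ depending on $f$.
\end{Theo}

The estimate behind this upper bound is of theoretical interest only: it
depends on $\FF$ and uses part of the sample as a source of randomness. We do
not obtain the sharp constant for $\alpha>1$.

It remains to place~(\ref{old}) on this scale. Introduce the Riemann sum error
\[
\tau_n=\frac1{k_nh_n}\sum_{r=1}^{k_n}K\Big(\frac{x-x_r}{h_n}\Big)-1.
\]

\begin{Theo}
\label{th3}
Let $d=1$, $0<\alpha\leq1$, and let $K$ be a Lipschitzian density with compact
support. Suppose that $h_n\to0$, $k_nh_n\to\infty$ and $k_n=o(n/\ln n)$. Then,
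with $v_n=n(h_n/k_n)^{1/2}$ and $\sigma=\|K\|_2/c$, the distance
\[
\Delta_n=\sup_{f\in\FF}\,\sup_{z\in\RR}
\big|\PP_f\big(v_n(\hat f_n(x)-f(x))\leq\sigma z\big)-\Phi(z)\big|
\]
satisfies, as $n\to\infty$,
\[
\Delta_n\asymp\min\big\{1,\ (k_nh_n)^{-1/2}+v_nh_n^\alpha+v_n|\tau_n|\big\}.
\]
\end{Theo}

Under these hypotheses, the conclusion of~\cite{GJ} therefore holds uniformly
on $\FF$ if and only if $v_nh_n^\alpha\to0$ and $v_n\tau_n\to0$. This contains
Theorem~1 of~\cite{GJ}, because the midpoint rule gives
$\tau_n=O((k_nh_n)^{-2})$ for the kernels used there. Moreover
$(k_nh_n)^{-\alpha/2}\,v_nh_n^\alpha=\delta_n$, so that $\Delta_n$ is at least
of order $\min(1,\delta_n)^{1/(1+\alpha)}$ whatever the tuning. For instance,
if $\alpha=1$ and $v_n=n^{2/5}$, the distance to the normal law is at least of
order $n^{-1/10}$ for~(\ref{old}), and it is of order $n^{-1/5}$
for~(\ref{new}).

\section{Proofs}

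The index $n$ is dropped from $v_n$, $\delta_n$, $k_n$, $h_n$ and $\tau_n$. The
letter $C$ stands for constants depending only on $\alpha,d,L,a,b,x$ and $K$.
All $O$ and $o$ terms are uniform in $f\in\FF$. We write $z_+=\max(z,0)$ and
$z_-=\max(-z,0)$. Both lower bounds over all estimates come from the
comparison of two nested supports.

\begin{Lemma}
\label{lemtwo}
Let $f_-\leq f_+$ belong to $\FF$. Write $f_\pm(x)=\theta\pm t$ and
$\ell=n\int(f_+-f_-)/\int f_+$. For every estimate $T$ and every $z$,
\[
e_n(T,f_+,z-vt)+e_n(T,f_-,z+vt)\geq(1-\ell)\Phi(z+vt)-\Phi(z-vt).
\]
\end{Lemma}
\begin{proof}
We may assume $\ell\leq1$. Comparing the densities of the sample gives
\[
\PP_{f_+}\geq\Big(\frac{\int f_-}{\int f_+}\Big)^n\PP_{f_-}
=(1-\ell/n)^n\,\PP_{f_-}\geq(1-\ell)\,\PP_{f_-}.
\]
Apply this to the event $\{T\leq\theta+z/v\}$, which is also
$\{v(T-f_\pm(x))\leq z\mp vt\}$.
\end{proof}

The study of~(\ref{new}) needs two lemmas. The first explains the choice of
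$\psi$ and measures the effect of a perturbation of the frontier. Put
$H=-\ln\Phi$.

\begin{Lemma}
\label{lempsi}
For every $z$,
\[
\int_0^\infty(\psi(s)-z)_+\,ds=H(z),\qquad
q(z)\leq1+z_-\leq C(1+H(z))^{1/2}.
\]
Moreover, let $\beta\leq1$, $0\leq\eta\leq1/2$, $s>0$ and $|g|\leq\eta s^\beta$.
If $\psi(s)-z+g>0$, then $s\leq q(z)+2\eta(1+z_-)$.
\end{Lemma}
\begin{proof}
By Fubini's theorem the integral is $\int_z^\infty q=H(z)$. A standard normal
variable conditioned to be less than $z$ has mean $-q(z)<z$ and variance
$1-q(z)(z+q(z))>0$. Since $q'(z)=-q(z)(z+q(z))$, we get $-1<q'<0$. As
$q(0)<1$, it follows that $q(z)\leq1+z_-$. The next inequality comes from
$H(z)\geq z_-^2/2$.

The bound on $q$ shows that $\psi(s)\leq1-s$ for $s>1$. Assume
$\psi(s)>z-\eta s^\beta$. If $s>1$, then $1-s>z-s/2$. Hence in all cases
$s\leq2(1+z_-)$, and so $s^\beta\leq2(1+z_-)$. Therefore
$s\leq q(z-2\eta(1+z_-))\leq q(z)+2\eta(1+z_-)$.
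\end{proof}

The second lemma shows that the relative error of $\hat\lambda$ is centered.
For this reason it will only act at the second order.

\begin{Lemma}
\label{lemR}
Under the hypotheses of Theorem~\ref{th1}, there is a function $R$ of $Y_{(j)}$
with $\EE R=1$ and $\Var R=o(\delta)$ such that, for $n$ large, on the event
$E_n=\{|R-1|\leq1/2\}$,
\[
Y_{(j)}\leq a/2\qquad\mbox{and}\qquad R\hat\lambda=\frac{n-j}{c^{-1}-Y_{(j)}}.
\]
\end{Lemma}
\begin{proof}
Since $\beta\leq1$ and $\delta\to0$, we have $v=o(\sqrt n)$. Thus $j/n\to0$ and
$1/j\leq v/n\leq\delta/v=o(\delta)$. The distribution function $F$ of $Y_1$ is
continuous, and $F(y)=cy$ on $[0,a]$. The variable $B=F(Y_{(j)})$ has the beta
law with parameters $j$ and $n-j+1$. Consequently
\[
R=\frac{n-j}{j}\,\frac{B}{1-B}\qquad\mbox{satisfies}\qquad
\EE R=1,\quad\Var R=\frac{n}{j(n-j-1)}=o(\delta).
\]
On $E_n$ we have $B\leq3j/(2(n-j))\leq ac/2$ for $n$ large. Then
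$Y_{(j)}\leq a/2$ and $B=cY_{(j)}$, which gives the identity.
\end{proof}

We can now bound the error of $\tilde f_n(x)$, by a direct computation on the
sample.

\begin{Prop}
\label{prop1}
Under the hypotheses of Theorem~\ref{th1}, uniformly in $z\in\RR$,
\[
e_n(\tilde f_n(x),f,z)\leq\delta\,(\kappa(z)+o(1)).
\]
\end{Prop}
\begin{proof}
Let $z_n=\sqrt{2\ln n}$. We have $\Phi(-z_n)\leq H(z_n)\leq1/n=o(\delta)$ and
$\kappa(\pm z_n)\to0$. By monotonicity of distribution functions, it is enough
to treat $|z|\leq z_n$. We write $H$ and $q$ for $H(z)$ and $q(z)$.

Condition on a value $Y_{(j)}=y$ for which $E_n$ holds. The $n-j$ points used
in~(\ref{new}) are then independent and uniform on the part of $D$ above the
level $y$, whose volume is $c^{-1}-y$. Put
\[
s(u)=\frac{\omega\hat\lambda|u-x|^d}{v},\qquad g(u)=v(f(u)-f(x)),\qquad
\eta=Lv\Big(\frac{v}{\omega\hat\lambda}\Big)^\beta,
\]
so that $|g(u)|\leq\eta s(u)^\beta$. Lemma~\ref{lemR} gives
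$R\hat\lambda\geq(n-j)/b$, whence
\begin{equation}
\label{eta}
\eta\leq(1+o(1))\,R^\beta L(b/\omega)^\beta\,\delta.
\end{equation}
The inequality $v(\tilde f_n(x)-f(x))\leq z$ means that none of these points
lies above the graph of $u\mapsto f(x)+(z-\psi(s(u)))/v$. By Lemma~\ref{lemR},
its conditional probability is $(1-R\Lambda/(n-j))^{n-j}$, where
\[
\Lambda=\frac{\hat\lambda}{v}\int_{[0,1]^d}
\Big[\big(\psi(s(u))-z+g(u)\big)_+
-\big(\psi(s(u))-z-v(f(x)-y)\big)_+\Big]du.
\]
As $|(1-t/N)^N-e^{-t}|\leq1/N$ for $0\leq t\leq N$, this probability is
$e^{-R\Lambda}+O(1/n)$.

The map $s$ sends the measure $(\hat\lambda/v)\,du$ on $\RR^d$ to the Lebesgue
measure on $[0,\infty[$. So the second positive part contributes at most
$H(z+va/2)\leq H(z_n)\leq1/n$, because $v/z_n\to\infty$. By
Lemma~\ref{lempsi}, the first positive part and $(\psi(s(u))-z)_+$ both vanish
outside the ball $\{s(u)\leq q+2\eta(1+z_-)\}$. This ball has volume
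$O(z_nv/n)$, so it lies in $[0,1]^d$ for $n$ large. Hence
$\Lambda=H+\varrho$, with
\[
|\varrho|\leq\eta\int_0^{q+2\eta(1+z_-)}s^\beta ds+\frac1n
\leq\frac{\eta\,q^{1+\beta}}{1+\beta}+C\delta^2(1+H)+\frac1n.
\]
Since $q^{1+\beta}\leq C(1+H)$, we have in particular
$|\varrho|\leq C\delta(1+H)$. Now $1/2\leq R\leq3/2$, and $(1+H)^2e^{-H/4}$ is
bounded. Therefore
\[
|e^{-R\Lambda}-e^{-RH}|\leq R|\varrho|\,e^{R|\varrho|}e^{-RH}
\leq\frac{R\eta\,q^{1+\beta}}{1+\beta}\,e^{-RH}+o(\delta).
\]
On $[1/2,3/2]$, the function $R\mapsto(Rq)^{1+\beta}e^{-RH}$ has a derivative
bounded uniformly in $z$. Its value at $1$ is
$\varphi(z)^{1+\beta}/\Phi(z)^\beta$. With~(\ref{eta}), we obtain
\begin{equation}
\label{first}
|e^{-R\Lambda}-e^{-RH}|\leq\delta\,\big(\kappa(z)+C|R-1|+o(1)\big).
\end{equation}
On the other hand, Taylor's formula gives, on $E_n$,
\begin{equation}
\label{second}
|e^{-RH}-\Phi(z)+(R-1)He^{-H}|\leq C(R-1)^2.
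\end{equation}
Finally $\PP(E_n^c)\leq4\Var R$ and, since $\EE R=1$,
\[
|\EE((R-1)\one_{E_n})|=|\EE((R-1)\one_{E_n^c})|\leq2\Var R.
\]
As $\Var R=o(\delta)$, integrating (\ref{first}) and (\ref{second}) over $E_n$
ends the proof.
\end{proof}

We turn to an arbitrary $\alpha>0$ and $v\geq1$. Put
\[
\rho=n^{-1/(\alpha+d)},\qquad\varepsilon=v\rho^\alpha,\qquad
\mbox{so that}\qquad\delta=\varepsilon^{1+\beta},\quad v/n=\varepsilon\rho^d.
\]
The upper bound of Theorem~\ref{th2} is trivial unless $\varepsilon$ is smaller
than a constant of our choice, which we assume until the end of
Proposition~\ref{prop2}. Note that $1/n\leq\rho^\alpha\leq\varepsilon$. In
particular the cube $I$ with center $x$ and side $\rho$ lies in $[0,1]^d$, and
$e^{-n/C}=O(\delta)$. Let $\nu=\lceil2+2\beta\rceil$, and extract from the
sample $2\nu+2$ disjoint blocks of size $n'=\lfloor n/(2\nu+2)\rfloor$. The
first block provides a preliminary estimate, which is a lowest covering
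polynomial as in~\cite{KT,HPS}.

\begin{Lemma}
\label{lempilot}
One can compute from the first block a polynomial $P$ of degree at most $p$
such that, with probability at least $1-C\delta$,
\begin{equation}
\label{pilot}
P\geq0\quad\mbox{and}\quad0\leq v(f-P)\leq C\varepsilon^{3/4}
\qquad\mbox{on }I.
\end{equation}
\end{Lemma}
\begin{proof}
All polynomials have degree at most $p$. If a polynomial $S$ has a nonnegative
integral on the unit cube, then $\int|S|\leq2\max S$. By equivalence of norms,
$\|S\|_\infty+\|\nabla S\|_\infty\leq C_0\max S$. Cut the cube into $M$ equal
subcubes of diameter at most $1/(2C_0)$. On the one where the maximum is
reached, $S\geq\max S/2\geq\|S\|_\infty/(2C_0)$. By scaling, any $S$ with
$\int_IS\geq0$ is at least $\sup_I|S|/(2C_0)$ on one of the $M$ corresponding
subcubes of $I$.

Let $t=\rho^\alpha\varepsilon^{-1/4}=\varepsilon^{3/4}/v\leq a$. Outside an
event of probability at most
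$M\exp(-n'c\rho^dt/M)\leq M\exp(-\varepsilon^{-1/4}/C)\leq C\delta$, each
subcube contains an $X_i$ of the block with $f(X_i)-Y_i\leq t$. Suppose that
this is the case. Call $P^*$ admissible if $P^*(X_i)\geq Y_i$ for all points of
the block with $X_i\in I$. Let $f_x$ be the Taylor polynomial of $f$ at $x$,
and $t'=\sup_I|f-f_x|\leq C\rho^\alpha$. Then $f_x+t'$ is admissible. If $P^*$
is admissible and $\int_IP^*\leq\int_I(f_x+t')$, the first paragraph applied to
$S=f_x+t'-P^*$ gives $\sup_I|S|\leq2C_0(2t'+t)$. Thus the integral reaches its
minimum among admissible polynomials, and every minimizer satisfies
$\sup_I|P^*-f|\leq C't$ for a constant $C'$. Take the minimizer with least
$L^2$ norm (or $P^*=0$ when none exists), and put $P=P^*-C't$. For small
$\varepsilon$ we have $P\geq a-2C't\geq0$ on $I$.
\end{proof}

Let $\zeta=v(f(x)-P(x))$. We shall build a random distribution function which
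estimates $z\mapsto\Phi(z-\zeta)$ almost without bias, and then draw from it.
The ingredients are known: counting the points above a preliminary estimate is
used in~\cite{Gay,RS}, and estimating each term of a Taylor expansion without
bias is classical, see~\cite{Nem}. Monotonicity is preserved here by letting
the bandwidth depend on $z$.

\begin{Prop}
\label{prop2}
There is an estimate $T$ such that, for all $f\in\FF$,
\[
d_{TV}\big(v(T-f(x)),{\mathcal N}(0,1)\big)\leq C\delta.
\]
\end{Prop}
\begin{proof}
We condition on the first block and assume~(\ref{pilot}). Let $\xi=Y_i/a$ for
the first point of the second block with $Y_i\leq a$, and $\xi=0$ if there is
none. The law of $\xi$ is within $(1-a/b)^{n'}\leq C\delta$ of the uniform law
in total variation, so we may treat $\xi$ as uniform on $[0,1]$.

For $l=1,\dots,\nu$, let $N_l$ be the number of ordinates at most $a$ in block
$l+2$, and $V_l=\min\{2b,\ a(n'+1)/(N_l+1)\}$. As $N_l$ is binomial with
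parameters $n'$ and $ac$,
\[
\EE\Big(\frac{a(n'+1)}{N_l+1}\Big)=\frac{1-(1-ac)^{n'+1}}{c}.
\]
The truncation at $2b$ acts only if $N_l<acn'/2$, an event of probability at
most $e^{-acn'/8}$. Hence $|c\,\EE V_l-1|\leq C\delta$. We call
$B_1,\dots,B_\nu$ the remaining blocks.

Fix a $C^1$ function $W$ supported by $[-1/2,1/2]^d$ such that $\int WS=S(0)$
for all polynomials $S$ of degree at most $p$. Let $\zz=(1+z^2)^{1/2}$,
$z_0=\varepsilon^{-1/4}$, and let $A\geq1$ be a constant chosen below. For
$|z|\leq z_0$, define
\[
h_z=(A\zz v/n)^{1/d},\qquad W_z(u)=h_z^{-d}\,W((u-x)/h_z),
\]
\[
\hat\zeta_l(z)=\frac{vV_l}{n'}\sum_{i\in B_l}W_z(X_i)\one_{\{Y_i>P(X_i)\}},
\qquad
G(z)=\sum_{l=0}^\nu\frac{(-1)^l}{l!}\,\Phi^{(l)}(z)
\prod_{i=1}^l\hat\zeta_i(z).
\]
Let $Z$ be the smallest $z\in[-z_0,z_0]$ with $G(z)\geq\xi$, or $z_0$ if there
is none. The estimate is $T=P(x)+Z/v$. Since $v(T-f(x))=Z-\zeta$, we have to
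compare the law of $Z$ with ${\mathcal N}(\zeta,1)$.

\smallskip
\emph{Monotonicity of $G$.} The functions $W_z$ vanish outside the cube $I'$
with center $x$ and volume $2Az_0v/n=2A\varepsilon^{3/4}\rho^d$. Let $N$ be the
number of points of $B_1\cup\dots\cup B_\nu$ with $X_i\in I'$ and
$Y_i>P(X_i)$. From $|W_z|+|\partial_zW_z|\leq Ch_z^{-d}$ we get
\begin{equation}
\label{size}
|\hat\zeta_l(z)|+|\hat\zeta_l'(z)|\leq\frac{C_1N}{A\zz},
\end{equation}
with $C_1$ independent of $A$. Since
$|\Phi^{(l)}(z)|\leq C\zz^{l-1}\varphi(z)$ for $1\leq l\leq\nu+1$, there is
$C_2\geq1$, independent of $A$, such that on $\{N\leq\nu\}$
\[
|G'(z)-\varphi(z)|\leq\frac{C_2}{A}\varphi(z),\qquad
|G(z)-\Phi(z)|\leq\frac{C_2}{A}\frac{\varphi(z)}{\zz}.
\]
Choose $A=2C_2$. By Lemma~\ref{lempsi}, $\Phi(-|z|)\geq\varphi(z)/(2\zz)$.
Thus, on $\{N\leq\nu\}$, the function $G$ is increasing with values in $[0,1]$,
and given $G$ the variable $Z$ has density $G'$ on $]-z_0,z_0[$.

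For small $\varepsilon$ we have $I'\subseteq I$. By~(\ref{pilot}), $N$ is then
binomial with mean at most
$Cn(z_0v/n)\varepsilon^{3/4}/v=C\varepsilon^{1/2}$. By~(\ref{size}), one always
has $|G'|\leq C(1+N)^\nu\varphi$. Using $\PP(N=l)\leq(\EE N)^l/l!$, we find
\begin{equation}
\label{bad}
\int_{-z_0}^{z_0}\EE\big(|G'(z)|\one_{\{N>\nu\}}\big)dz
\leq C\varepsilon^{(\nu+1)/2}\leq C\delta.
\end{equation}

\emph{Mean of $G'$.} The processes $\hat\zeta_l$ are independent, with common
mean
\[
\mu(z)=c\,\EE(V_1)\int W_z(u)\,v(f-P)(u)\,du.
\]
By~(\ref{pilot}), $|\mu(z)|\leq1$ and $0\leq\zeta\leq1$ for small
$\varepsilon$. For a polynomial $S$ of degree at most $p$ we have
$\int W_zS=S(x)$, and thus $\int(\partial_zW_z)S=0$. The function $v(f-P)$
differs from such a polynomial by at most $Cv|u-x|^\alpha$. Consequently
\[
|\mu(z)-\zeta|+|\mu'(z)|\leq C(vh_z^\alpha+\delta)\leq C\delta\zz^\beta.
\]
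Differentiating $\EE G(z)=\sum_{l\leq\nu}(-\mu(z))^l\Phi^{(l)}(z)/l!$, we get
\[
\int_{-z_0}^{z_0}\Big|\EE G'(z)-\sum_{l=0}^\nu\frac{(-\zeta)^l}{l!}
\varphi^{(l)}(z)\Big|dz\leq C\delta.
\]
By Taylor's formula, the sum differs from $\varphi(z-\zeta)$ in $L^1(\RR)$ by
at most $C\zeta^{\nu+1}\leq C\varepsilon^{3(\nu+1)/4}\leq C\delta$. Also,
${\mathcal N}(\zeta,1)$ gives mass at most $C\delta$ to $\{|z|\geq z_0\}$.
Together with~(\ref{bad}), this yields, for every Borel set $\mathcal B$,
\[
\PP(Z\in{\mathcal B})\geq\int_{{\mathcal B}\,\cap\,]-z_0,z_0[}
\EE\big(G'(z)\one_{\{N\leq\nu\}}\big)dz
\geq\int_{\mathcal B}\varphi(z-\zeta)dz-C\delta.
\]
The opposite inequality is obtained by passing to the complement.
\end{proof}

The last two auxiliary results concern~(\ref{old}), under the hypotheses of
Theorem~\ref{th3}. Put
\[
m=kh,\qquad w_r=\frac1mK\Big(\frac{x-x_r}{h}\Big),\qquad
a_r=\frac{\sqrt m\,w_r}{\|K\|_2},\qquad s_n=\frac13\sum_{r=1}^ka_r^3.
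\]
Comparison of Riemann sums with integrals gives $\tau=O(1/m)$,
$\sum a_r^2=1+O(1/m)$ and $s_n\asymp m^{-1/2}$. Besides,
$\max a_r=O(m^{-1/2})$. The following Edgeworth expansion is proved in the
usual way.

\begin{Lemma}
\label{lemedge}
If $\xi_1,\dots,\xi_k$ are independent standard exponential variables and
$S_n=\sum_ra_r(1-\xi_r)$, then
\[
\sup_z|\PP(S_n\leq z)-\Phi(z)-s_n\varphi''(z)|=O(1/m).
\]
\end{Lemma}
\begin{proof}
The characteristic function of $S_n$ is
$\chi(t)=\prod_re^{ia_rt}/(1+ia_rt)$. For $|t|\leq m^{1/6}$, its logarithm is
$-t^2/2+is_nt^3+O((t^2+t^4)/m)$. With $\chi_1(t)=e^{-t^2/2}(1+is_nt^3)$, we
thus have on this range
\[
|\chi(t)-\chi_1(t)|\leq Cm^{-1}(t^2+t^6)e^{-t^2/2}.
\]
At least $m/C$ of the $a_r^2$ exceed $1/(Cm)$, so that
$|\chi(t)|\leq(1+t^2/(Cm))^{-m/(2C)}$ for all $t$. It follows that
$\int|\chi(t)-\chi_1(t)|\,|t|^{-1}dt=O(1/m)$. Since $\chi_1$ is the
Fourier--Stieltjes transform of $\Phi+s_n\varphi''$, the inversion formula
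applies.
\end{proof}

To pass from the sample to independent variables, we use the classical
representation of uniform order statistics, in place of the sandwiching
of~\cite{GJ}. Let $\bar f_r$ be the mean value of $f$ on the $r$th interval,
and
\[
b_n(f)=\frac v\sigma\Big(\sum_{r=1}^kw_r\bar f_r-f(x)\Big),\qquad
u_n=m^{-1/2}+vh^\alpha.
\]

\begin{Prop}
\label{prop3}
The sample and $S_n$ can be defined on the same space so that, outside an event
of probability $O(1/m)$,
\[
\frac v\sigma\big(\hat f_n(x)-f(x)\big)=S_n+b_n(f)+o(u_n),
\]
with a deterministic bound on the remainder.
\end{Prop}
\begin{proof}
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on
$[0,\infty[$, with independent uniform marks $X_i'\in[0,1]$, and put
$\Gamma=\Gamma_{n+1}$. Up to their order, the points $(X_i',\Gamma_i/\Gamma)$,
$i\leq n$, form a uniform sample of the unit square. The points
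$(X_i,c(f(X_i)-Y_i))$ also have density one on the strip
$[0,1]\times[0,ac[$. We may therefore construct the two samples so that they
have the same points in this strip. Let $k\xi_r$ be the smallest $\Gamma_i$
whose mark falls in the $r$th interval. The $\xi_r$ are independent standard
exponential variables.

Let $\gamma=(\ln n/n)^{1/2}$. Outside an event of probability $O(1/m)$,
\[
|\Gamma-n|\leq Cn\gamma,\quad\Big|\sum_r\xi_r-k\Big|\leq Cn\gamma,\quad
\max_r\xi_r\leq2\ln n,\quad\sum_rw_r\xi_r\leq2.
\]
This follows from Chernoff's bound for the first two inequalities, a union
bound for the third and Chebyshev's inequality for the last. For $n$ large we
then have $k\xi_r<ac\Gamma$ for all $r$. Hence the least value of $f(X_i)-Y_i$
above the $r$th interval is $k\xi_r/(c\Gamma)$, and
\[
\Big|U_{n,r}-\bar f_r+\frac{k\xi_r}{c\Gamma}\Big|\leq Lk^{-\alpha}.
\]
Since $\sum_r\bar f_r=k/c$ and $\sum_r\xi_r/\Gamma=k/n+O(\gamma)$, we get
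\[
\frac1{n-k}\sum_sU_{n,s}=\frac{k}{cn}\big(1+O(\gamma+k^{-\alpha})\big).
\]
Insert these two estimates in~(\ref{old}) and use $vk/n=\sqrt m$. This gives
the expansion, with a remainder $O(\sqrt m\,\gamma+vk^{-\alpha})$. Finally
$vk^{-\alpha}=m^{-\alpha}vh^\alpha=o(u_n)$, and $m\gamma^2=o(h)$ while
$u_n^2\geq m^{-1/2}vh^\alpha=(n/k)h^\alpha\geq h$.
\end{proof}

It remains to assemble these results.

\paragraph{Proof of Theorem~\ref{th1}.}
The upper bound is Proposition~\ref{prop1}. For the lower bound, fix $z\in J$
and define $r\to0$ by $\omega r^d=q(z)bv/n$. Put
\[
t=Lr^\alpha,\qquad f_\pm(u)=b-t\pm L\,(r^\alpha-|u-x|^\alpha)_+.
\]
These functions belong to $\FF$ for $n$ large. In the notation of
Lemma~\ref{lemtwo},
\[
vt=L\Big(\frac{q(z)b}{\omega}\Big)^\beta\delta\to0,\qquad
\ell=\frac{2nt\,\omega r^d}{\int f_+}\,\frac{\beta}{1+\beta}
\sim2vt\,q(z)\,\frac\beta{1+\beta}.
\]
The points $z\pm vt$ eventually lie in $J$. Hence, uniformly in $T$,
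\[
2\sup_{f\in\FF}\,\sup_{z'\in J}e_n(T,f,z')\geq
2vt\Big(\varphi(z)-\frac{\beta}{1+\beta}\,q(z)\Phi(z)+o(1)\Big)
=2\delta\,(\kappa(z)+o(1)).
\]
As $z\in J$ is arbitrary, the theorem is proved. \qed

\paragraph{Proof of Theorem~\ref{th2}.}
The middle inequality is obvious, and the last one is
Proposition~\ref{prop2}. For the first, fix a $C^\infty$ function $g$ supported
by $[-1/2,1/2]^d$, with $0\leq g\leq g(0)=1$. Put
\[
r^d=\frac{\varphi(1)bv}{2n},\quad t=t_0\min(1/v,r^\alpha),\quad
f_+=b,\quad f_-(u)=b-2t\,g\Big(\frac{u-x}{r}\Big).
\]
If the constant $t_0\in\,]0,1]$ is small enough, then $f_-\in\FF$ for all $n$
and $v\geq1$. We have $vt\leq1$ and $\ell\leq2ntr^d/b=\varphi(1)vt$. At $z=0$,
the lower bound of Lemma~\ref{lemtwo} is therefore at least
\[
2\varphi(1)vt-\ell\geq\varphi(1)vt\geq C^{-1}\min(1,\delta).
\]
With normalizing factors $v_\pm\geq v$ at $f_\pm$, the same event
$\{T\leq\theta\}$ gives the lower bound $(1-\ell)\Phi(v_-t)-\Phi(-v_+t)$, which
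is no smaller. \qed

\paragraph{Proof of Theorem~\ref{th3}.}
First,
\begin{equation}
\label{bias}
\sup_{f\in\FF}|b_n(f)|\asymp vh^\alpha+v|\tau|.
\end{equation}
Indeed, the upper bound follows from $\sum_rw_r=1+\tau$ and the H\"older
condition. For the lower bound take $f(u)=(a+b)/2\pm L'|u-x|^\alpha$, with
$L'=\min(L,(b-a)/2)$. Then
\[
\sum_rw_r\bar f_r-f(x)=\frac{a+b}2\,\tau\pm
L'h^\alpha\Big(\int|t|^\alpha K(t)dt+o(1)\Big),
\]
and for one of the two signs the terms do not cancel.

Passing to subsequences, we may assume that $vh^\alpha$ either tends to
infinity or is bounded. In the first case, Proposition~\ref{prop3}
and~(\ref{bias}) show that the normalized error tends in absolute value to
infinity, in probability, for a suitable choice of $f$. Thus
$\liminf\Delta_n\geq1/2$, as required.

In the second case $u_n$ is bounded. Proposition~\ref{prop3} and
Lemma~\ref{lemedge} give, uniformly in $z$,
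\[
\PP_f\big(v(\hat f_n(x)-f(x))\leq\sigma z\big)
=\Phi(z-b_n(f))+s_n\varphi''(z-b_n(f))+o(u_n).
\]
With~(\ref{bias}), this proves the upper bound. Since $\varphi''(1)=0$, the
choice $z=b_n(f)+1$ yields $\min(1,|b_n(f)|)\leq C\Delta_n+o(u_n)$. The choice
$z=b_n(f)$ then yields $s_n\leq C\Delta_n+o(u_n)$. By~(\ref{bias}) again,
\[
\min(1,u_n+v|\tau|)\leq C\Delta_n+o(u_n).
\]
As $u_n$ is bounded, the last term is negligible with respect to the left-hand
side. \qed

\begin{thebibliography}{99}

\bibitem{BR} A.~A. Balkema and S.~I. Resnick. Max-infinite divisibility.
{\em J. Appl. Probab.}, 14, 309--319, 1977.

\bibitem{DSH} A. Derumigny and J. Schmidt-Hieber. On lower bounds for the
bias-variance trade-off. {\em Ann. Statist.}, 51, 2023. arXiv:2006.00278.

\bibitem{Gay} G. Gayraud. Estimation of functionals of density support.
{\em Math. Methods Statist.}, 6, 26--46, 1997.

\bibitem{G64} J. Geffroy. Sur un probl\`eme d'estimation g\'eom\'etrique.
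{\em Publ. Inst. Statist. Univ. Paris}, 13, 191--210, 1964.

\bibitem{ESAIM} S. Girard and P. Jacob. Extreme values and kernel estimates of
point processes boundaries. {\em ESAIM Probab. Stat.}, 8, 150--168, 2004.

\bibitem{GJ} S. Girard and P. Jacob. A note on extreme values and kernel
estimators of sample boundaries. arXiv:1208.6378.

\bibitem{Power} S. Girard and P. Jacob. Frontier estimation via kernel
regression on high power-transformed data. {\em J. Multivariate Anal.}, 99,
403--420, 2008.

\bibitem{GM} S. Girard and L. Menneteau. Central limit theorems for smoothed
extreme value estimates of Poisson point processes boundaries.
{\em J. Statist. Plann. Inference}, 135, 433--460, 2005.

\bibitem{HPS} P. Hall, B.~U. Park and S.~E. Stern. On polynomial estimators of
frontiers and boundaries. {\em J. Multivariate Anal.}, 66, 71--98, 1998.

\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. {\em Minimax Theory of Image
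Reconstruction}. Lecture Notes in Statistics 82, Springer, 1993.

\bibitem{LM} G. Last and I. Molchanov. Poisson hulls. arXiv:2212.02150.

\bibitem{Men} L. Menneteau. Multidimensional limit theorems for smoothed
extreme value estimates of point processes boundaries.
{\em ESAIM Probab. Stat.}, 12, 273--307, 2008.

\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. In
{\em Lectures on Probability Theory and Statistics (Saint-Flour, 1998)},
Lecture Notes in Mathematics 1738, Springer, 2000.

\bibitem{Pf} J. Pfanzagl. On rates and limit distributions.
{\em Ann. Inst. Statist. Math.}, 51, 1999.

\bibitem{RS} M. Rei{\ss} and L. Selk. Efficient estimation of functionals in
nonparametric boundary models. {\em Bernoulli}, 23, 1022--1055, 2017.

\end{thebibliography}

\end{document}
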